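# A Cycling Theorem for Decentralized Adaptive TD(λ) Learning: Pathwise Bounds for Finite Feature Sets and Small Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Finite-time analyses of temporal-difference (TD) learning often project the weights or assume that they stay bounded. This article proves a deterministic bound for online TD(λ) learning with linear function approximation, including its decentralized variant with momentum and capped AMSGrad scaling. Suppose that the feature vectors form a finite set, the rewards are bounded, and the consensus matrix has a spectral gap. If the learning rates are nonincreasing and fall below an explicit threshold, then the weights remain in one fixed ball along every trajectory. For normalized features, the threshold does not depend on the features, the dimension, or the environment. No stationarity, mixing, or exploration is required. In particular, discounted linear Sarsa(λ) with such learning rates cannot diverge on a finite problem, however its actions are chosen. The radius is exponential in the dimension, and we show that the exponent of its dependence on the separation of the features is optimal. For an ergodic Markov chain and a constant learning rate below the threshold, we also obtain a sub-Gaussian error bound at every confidence level. Boundedness and sub-Gaussian tails can both fail when transitions are sampled independently.**

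***Index Terms*—Bounded iterates, multiagent reinforcement learning (MARL), policy evaluation, Sarsa, temporal-difference (TD) learning.**

## I. Introduction

TD(λ) learning [2] estimates a value function from a stream of transitions. With linear function approximation, a fixed policy, and suitably decreasing learning rates, it converges almost surely [3]. A single update can nevertheless expand the weight vector, and the size of the update grows with the weights. Many finite-time analyses therefore add a projection, in centralized [4], decentralized [5], and adaptive [6], [7] settings.

Zhu et al. [1] combined TD(λ), consensus, and AMSGrad in an algorithm called D-AMSTD(λ). Their algorithm has no projection. Their analysis instead assumes a deterministic constant $D_\infty$ that bounds the distances between the agents' weights at all times, and uses it to bound every update direction. This is a hypothesis about the output of the algorithm, and there is reason to doubt it. Linear stochastic approximation with a constant learning rate can have infinite high moments [8] and only polynomial tails [9], however small the learning rate is. This leads to the following question.

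*Do the weights of unprojected decentralized adaptive TD(λ) learning admit a deterministic bound?*

We show that they do. The reason is a property of online data that the general theory of stochastic approximation does not use: each transition starts where the previous one ended. Together with finiteness of the feature set, this property suffices, and the trajectory need not be random at all.

There are three difficulties. First, a trajectory can stay in a subspace of the features for an arbitrarily long time, so there is no uniform contraction to offset the rewards. Second, individual TD updates are expansive. Third, traces, momentum, and disagreement carry information from earlier features into the current update. We handle them with one Lyapunov function, a maximum of quadratic forms indexed by the subspaces that the features span. The contributions are as follows.

1) For finite feature sets and learning rates below an explicit threshold, we bound the weights of D-AMSTD(λ) on every trajectory (Theorem 1). This establishes the boundedness assumption of [1] in that regime. The result includes ordinary TD(λ), and it gives nondivergence of linear Sarsa(λ) under arbitrary action selection (Corollary 1).
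2) Under the Markovian model, we prove a sub-Gaussian error bound in which the learning rate does not depend on the confidence level (Theorem 2).
3) We show that the exponent in our radius is optimal, even for a chain that mixes in one step (Theorem 3).

*Organization:* Section II discusses earlier work, and Section III gives the background. Section IV states the algorithm and the assumptions. Section V presents the results. Section VI proves the upper bounds, Section VII gives the lower-bound examples, and Section VIII concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms. For a family $a=(a_1,\dots,a_N)$ indexed by agents, $\bar a$ is its mean and $\|a\|_N^2=N^{-1}\sum_i\|a_i\|^2$. For a positive definite matrix $H$, we put $|x|_H^2=x^\top H^{-1}x$. Products $\odot$, quotients, square roots, minima, and maxima of vectors are coordinatewise.

## II. Related Work

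Srikant and Ying [8] obtained moment bounds for unprojected TD learning, and Doan et al. [10] analyzed distributed TD(λ). Samsonov et al. [11] derived high-probability bounds with learning rates that depend on the confidence level. More recently, Li et al. [12] and Lee and Orabona [13] analyzed unprojected TD(0) with schedules that need little knowledge of the problem. All these guarantees are probabilistic and use a fixed sampling law. For general stochastic approximation with multiplicative noise, obstructions to light tails are established in [9] and [14].

The closest pathwise work on TD learning is that of Schapire and Warmuth [15], who proved cumulative loss bounds for a variant of TD(λ) on arbitrary sequences. Our Lemma 1 is a telescoping inequality of the same kind. Such an inequality alone allows the squared norm of the weights to grow linearly in time.

The stability of linear Sarsa(λ) is among the questions raised by Sutton [16]. Gordon [17] proved that Sarsa(0) converges almost surely to a bounded region when the policy is fixed during each episode. Zhang et al. [18] treated projected Sarsa with Lipschitz policy improvement. Meyn [19] proved stability of linear Q-learning under a particular class of exploration policies. Our result allows the policy to change arbitrarily at every step.

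Our title refers to the perceptron cycling theorem [20]. Related boundedness theorems hold for arbitrary products of orthogonal projections onto finitely many hyperplanes [21] or affine subspaces [22]. Quantitative results for relaxed projections appear in [23]. These results do not cover TD updates, which move along one vector while measuring the error along another.

We borrow from a different field the idea of maximizing over subspaces with rapidly increasing offsets. It underlies Graf's construction in $N$-body scattering [24]; see also [25]. Here it is combined with a quadratic correction that depends on the past trajectory.

## III. Preliminaries

### A. Policy Evaluation

Let $\mathcal S$ be a finite state space with features $\phi(s)\in\mathbb R^d$ that span $\mathbb R^d$. Fix $\gamma\in(0,1)$ and $\lambda\in[0,1]$, and put $b=\gamma\lambda$.

In the *Markovian model*, $N$ agents observe one irreducible aperiodic chain $(s_t)$ with stationary distribution $\pi$. Agent $i$ receives the reward $\mathcal R_i(s_t,s_{t+1})$, where $|\mathcal R_i|\le r_{\max}$. The mean TD(λ) direction is

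$$\sum_{l\ge0}b^l\,\mathbb E_\pi\Big[\phi(s_0)\Big(\bar{\mathcal R}(s_l,s_{l+1})+(\gamma\phi(s_{l+1})-\phi(s_l))^\top\theta\Big)\Big]=\bar Q(\theta-\theta^*). \tag{1}$$

Let $\Sigma=\mathbb E_\pi[\phi\phi^\top]$. The contraction property of the TD(λ) operator [3] gives

$$y^\top\bar Qy\le-\frac{1-\gamma}{1-b}\,y^\top\Sigma y\qquad\text{for all }y. \tag{2}$$

Setting $\theta=0$ in (1) and taking the inner product with $\theta^*$ then gives

$$\theta^{*\top}\Sigma\theta^*\le r_{\max}^2/(1-\gamma)^2. \tag{3}$$

Theorem 1 does not use this model.

### B. Separation of the Features

Let $\mathcal F$ be the set of feature vectors. A *flat* is the linear span of a subset of $\mathcal F$, including the subspace $\{0\}$. For $k=1,\dots,d$, define

$$\varrho_k=\min\{\operatorname{dist}(\phi,V):\ V\text{ a flat},\ \dim V=k-1,\ \phi\in\mathcal F\setminus V\}. \tag{4}$$

These numbers are positive for every finite spanning set $\mathcal F$, so no general position is required. The number $\varrho_1$ is the smallest norm of a nonzero feature.

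## IV. Decentralized Adaptive TD(λ) Learning and Assumptions

### A. Observation Model

Agent $i$ observes an arbitrary sequence $\phi_{i,0},\phi_{i,1},\dots$ in $\mathcal F$ and arbitrary rewards $r_{i,t}$. The agents may share a trajectory or follow different ones. The sequences may depend on the weights in any way.

### B. The Algorithm

Fix $\beta_1,\beta_2\in[0,1)$, constants $0<\epsilon\le G^2$, and a consensus matrix $A=[a_{ij}]$. Initialize

$$\theta_{i,0}=\theta_c,\qquad z_{i,-1}=m_{i,-1}=0,\qquad v_{i,-1}=\tilde v_{i,-1}=w_{i,0}=\epsilon\mathbb 1_d.$$

For $t\ge0$, agent $i$ computes

$$\begin{aligned}
z_{i,t}&=bz_{i,t-1}+\phi_{i,t},\\
\delta_{i,t}&=r_{i,t}+(\gamma\phi_{i,t+1}-\phi_{i,t})^\top\theta_{i,t},\qquad g_{i,t}=\delta_{i,t}z_{i,t},\\
m_{i,t}&=\beta_1m_{i,t-1}+(1-\beta_1)g_{i,t},\\
v_{i,t}&=\beta_2v_{i,t-1}+(1-\beta_2)g_{i,t}\odot g_{i,t},\qquad \tilde v_{i,t}=\max(\tilde v_{i,t-1},v_{i,t}),\\
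\theta_{i,t+1}&=\sum_ja_{ij}\theta_{j,t}+\alpha_t\,m_{i,t}/\sqrt{w_{i,t}},\\
w_{i,t+1}&=\sum_ja_{ij}\min\big(w_{j,t}+\tilde v_{j,t}-\tilde v_{j,t-1},\,G^2\big).
\end{aligned} \tag{5}$$

This is D-AMSTD(λ) [1], which builds on AMSGrad [26] and second-moment consensus [27]. The lower clipping at $\epsilon$ in [1] is omitted because it is never active. In [1], the cap is set from the assumed bound $D_\infty$. Here $G$ is a free parameter, and we neither assume nor claim that $\|g_{i,t}\|\le G$.

The choice $G^2=\epsilon=1$ and $\beta_1=0$ gives ordinary decentralized TD(λ). If also $N=1$, it gives classical TD(λ).

### C. Assumptions

*Assumption 1:* The set $\mathcal F$ is finite, spans $\mathbb R^d$, and lies in the closed unit ball.

*Assumption 2:* There is $r_{\max}>0$ such that $|r_{i,t}|\le r_{\max}$ for all $i$ and $t$.

*Assumption 3:* The matrix $A$ is doubly stochastic, and $\sigma:=\|A-\mathbb 1_N\mathbb 1_N^\top/N\|<1$.

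*Assumption 4:* The learning rates $\alpha_t$ are positive and nonincreasing.

## V. Main Results

Define

$$q=\frac{1+\max\{\gamma\lambda,\beta_1,\sigma\}}2,\qquad \eta_*=\frac{(1-\gamma)(1-q)^7}{1000},\qquad \alpha_*=\sqrt\epsilon\,\eta_*. \tag{6}$$

We have not optimized this threshold.

**Theorem 1:** Under Assumptions 1–4, there is a constant $C$, depending only on $\gamma,\lambda,\beta_1,\sigma,N$, and $G^2/\epsilon$, such that the following hold for all sequences of features and rewards.

(i) If $\alpha_0\le\alpha_*$, then

$$\sup_{i,t}\|\theta_{i,t}\|\le C^d\Big(\|\theta_c\|+\frac{r_{\max}}{\varrho_1\cdots\varrho_d}\Big). \tag{7}$$

(ii) If $\alpha_{t_0}\le\alpha_*$ for some $t_0$, then

$$\sup_{i,t}\|\theta_{i,t}\|\le K_0\,C^d\,\frac{\|\theta_c\|+r_{\max}}{\varrho_1\cdots\varrho_d},$$

where $K_0$ depends only on $t_0$, $\alpha_0/\sqrt\epsilon$, $\gamma$, and $q$.

*Remark 1:* The radius in (7) does not depend on the learning rates, and a projection onto that ball would never be active. Assumption 1 of [1] holds with $D_\infty$ equal to twice this radius. Part (ii) covers every nonincreasing schedule that tends to zero, including $\alpha_t=\alpha_0/\sqrt{t+1}$ with any $\alpha_0$.

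**Corollary 1:** Consider online discounted linear Sarsa(λ), with accumulating traces, on a continuing problem with finitely many states and actions. Let the state–action features, the rewards, and a deterministic learning-rate schedule satisfy Assumptions 1, 2, and 4. Suppose that

$$\alpha_t\le10^{-3}(1-\gamma)\big((1-\gamma\lambda)/2\big)^7\quad\text{for some }t.$$

Then the weights are bounded by a deterministic constant. The same constant works for every transition law and every rule for choosing actions, including greedy and ε-greedy rules.

*Proof:* Sarsa(λ) is (5) with $N=1$, $\beta_1=0$, and $G^2=\epsilon=1$, applied to the features of the visited state–action pairs. ∎

**Theorem 2:** Under Assumptions 1–3 and the Markovian model, there are constants $K,c>0$ with the following property. For every constant learning rate $0<\alpha\le\alpha_*$, every $t\ge0$, and every $\ell>0$, with probability at least $1-e^{-\ell}$,

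$$\max_i\|\theta_{i,t}-\theta^*\|^2\le K\big(e^{-c\alpha t}+\alpha(1+\ell)\big). \tag{8}$$

The constants depend on the problem, the other algorithm parameters, and the radius in (7). They do not depend on $\alpha$, $t$, or $\ell$.

**Theorem 3:** Let $d\ge2$ and $0<\varrho\le1/2$. There is a Markovian instance satisfying Assumptions 1 and 2, with $2d+1$ states, uniform transition probabilities, and $r_{\max}=1$, for which

$$\varrho_1=\tfrac12,\qquad \varrho_k\ge\frac{\varrho}{4\sqrt d}\ \ (k\ge2),\qquad \Sigma\succeq\frac{I}{24d^2},\qquad \|\theta^*\|\le\frac{5d}{1-\gamma}.$$

On this instance, under Assumption 3, algorithm (5) with $G^2=\epsilon$ and any constant $0<\alpha\le\alpha_*$ satisfies

$$\limsup_{t\to\infty}\|\theta_{i,t}\|\ge(4\varrho)^{-(d-1)}\quad\text{almost surely}. \tag{9}$$

*Remark 2:* For this instance and $\theta_c=0$, the bound (7) is at most $2C^d(4\sqrt d/\varrho)^{d-1}$. The exponent $d-1$ is therefore exact. Letting $\varrho\to0$ shows that no deterministic bound can depend only on the usual quantities, namely the dimension, the mixing time, a lower bound on $\Sigma$, and an upper bound on $\|\theta^*\|$.

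## VI. Nonasymptotic Analysis

Fix the sequences of features and rewards. Write $\beta=\beta_1$ and

$$\Lambda=\frac1{1-q},\qquad B=\Lambda^{3/2},\qquad c_0=\frac{1-\gamma}{\Lambda^2},\qquad \eta_t=\frac{\alpha_t}{\sqrt\epsilon},\qquad h=\frac{\sqrt\epsilon}{G}.$$

Then $q\ge1/2$, $\Lambda\ge2$, and $\eta_*\Lambda^7\le10^{-3}$. Each $a\in\{b,\beta,\sigma\}$ satisfies $1-a\ge2/\Lambda$ and $1-a/q\ge1/\Lambda$. In case (i) of Theorem 1, set $t_0=0$.

Define

$$H_{i,t}=\operatorname{diag}\sqrt{\epsilon/w_{i,t}},\qquad H_t=\operatorname{diag}\sqrt{\epsilon/\bar w_t}.$$

By induction, $\epsilon\le w_{i,t}\le G^2$ coordinatewise, so these matrices lie between $hI$ and $I$. In particular, $\|x\|\le|x|_{H_t}\le h^{-1/2}\|x\|$.

We remove the momentum by the usual change of variables:

$$x_t=\bar\theta_t+\frac{\beta\eta_t}{1-\beta}H_t\bar m_{t-1},\qquad x_t^+=x_t+\eta_tH_t\bar g_t=\bar\theta_t+\frac{\eta_t}{1-\beta}H_t\bar m_t. \tag{10}$$

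Since $A$ preserves means,

$$x_{t+1}-x_t^+=\frac{\eta_t}N\sum_i(H_{i,t}-H_t)m_{i,t}+\frac{\beta}{1-\beta}(\eta_{t+1}H_{t+1}-\eta_tH_t)\bar m_t. \tag{11}$$

### A. Dissipation Along a Trajectory

For a fixed vector $y$, put $u_{i,j}(y)=\phi_{i,j}^\top y$ and $e_{i,j}(y)=z_{i,j}^\top y$. Define seminorms

$$E_t(y)^2=\sum_{j=0}^tq^{t-j}\|e_j(y)\|_N^2,\qquad U_t(y)^2=\sum_{j=0}^tq^{t-j}\|u_j(y)\|_N^2,$$

with $E_{-1}=0$. From $u_j=e_j-be_{j-1}$, $b\le q$, and $\|z_{i,j}\|\le\Lambda$, we obtain

$$E_{t-1}\le q^{-1/2}E_t\le\sqrt2\,E_t,\qquad U_t\le2E_t,\qquad E_t(y)\le B\|y\|. \tag{12}$$

**Lemma 1:** There are quadratic forms $S_t$ with $|S_t|\le2E_t^2$ such that, at every $y$,

$$\frac2N\sum_ie_{i,t}(\gamma u_{i,t+1}-u_{i,t})\le S_{t+1}-S_t-c_0E_{t+1}^2. \tag{13}$$

Moreover, for all $y$ and $y'$,

$$|S_t(y+y')-S_t(y)|\le4BE_t(y)\|y'\|+2B^2\|y'\|^2. \tag{14}$$

*Proof:* Put $\kappa=(1-\gamma)(1-b)$ and

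$$S_t^0=\gamma\|e_t\|_N^2-b\|e_{t-1}\|_N^2,\qquad S_t^1=\tfrac\kappa2\big(\|e_t\|_N^2-E_{t-1}^2\big),\qquad S_t=S_t^0+S_t^1.$$

We have $\gamma u_{t+1}-u_t=\gamma e_{t+1}-(1+\gamma b)e_t+be_{t-1}$. Bounding each of the two cross products by the corresponding sum of squares shows that the left side of (13) is at most

$$S_{t+1}^0-S_t^0-2\kappa\|e_t\|_N^2.$$

Using $E_t^2=qE_{t-1}^2+\|e_t\|_N^2$, we also have

$$-2\kappa\|e_t\|_N^2=S_{t+1}^1-S_t^1-\tfrac\kappa2\|e_{t+1}\|_N^2-\kappa\|e_t\|_N^2-\tfrac\kappa2(1-q)E_{t-1}^2.$$

Now $E_{t+1}^2\le\|e_{t+1}\|_N^2+\|e_t\|_N^2+E_{t-1}^2$ and $\kappa(1-q)/2\ge c_0$. This proves (13).

Both $\gamma+\kappa/2$ and $b+\kappa/2$ are at most one, so $-E_{t-1}^2\le S_t\le E_t^2$. Hence $|S_t|\le2E_t^2$. The symmetric bilinear form of $S_t$ is therefore bounded in absolute value by $2E_t(y)E_t(y')$, which with (12) gives (14). ∎

### B. Momentum and Disagreement

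Set

$$I_0=\sum_{j<t_0}\eta_j\|m_j\|_N,\qquad r=r_{\max}+I_0/\eta_*.$$

Thus $r=r_{\max}$ in case (i). The next lemma bounds the memory of the algorithm by the values that the *current* weight assigns to recent features.

**Lemma 2:** For $t\ge t_0$,

$$\|\theta_t-x_t^+\|_N\le24\eta_*\Lambda^5\big(r+E_{t+1}(x_t^+)\big),\qquad \|m_t\|_N\le12\Lambda^3\big(r+E_{t+1}(x_t^+)\big). \tag{15}$$

*Proof:* Write $x=x_t^+$ and $E=E_{t+1}(x)$. For a nonnegative sequence, put $[a]=\sum_{j=0}^tq^{t-j}a_j$. Delaying a sequence by one step, with a zero inserted at the start, multiplies this sum by at most $1/q$. Let

$$\mu_j=\|m_j\|_N,\qquad \omega_j=\eta_j\mu_j,\qquad D=[\|\delta\|_N]+I_0/\eta_*.$$

From $\mu_j\le\beta\mu_{j-1}+\Lambda\|\delta_j\|_N$, we obtain

$$[\mu]\le\Lambda^2[\|\delta\|_N],\qquad [\omega]\le\eta_*[\mu]+I_0\le\eta_*\Lambda^2D.$$

The disagreement starts at zero and satisfies

$$\|\theta_j-\bar\theta_j\|_N\le\sigma\|\theta_{j-1}-\bar\theta_{j-1}\|_N+\omega_{j-1}. \tag{16}$$

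Its weighted sum is thus at most $2\Lambda[\omega]\le\Lambda^2[\omega]$. By (10), $\|\bar\theta_j-x\|\le\Lambda\sum_{l=j}^t\omega_l$, and the weighted sum of this bound is also at most $\Lambda^2[\omega]$. Consequently,

$$X:=[\|\theta-x\|_N]\le2\eta_*\Lambda^4D.$$

Finally,

$$\|\delta_j\|_N\le r_{\max}+\|u_j(x)\|_N+\|u_{j+1}(x)\|_N+2\|\theta_j-x\|_N.$$

By the Cauchy–Schwarz inequality and (12), the two middle terms have weighted sum at most $3\sqrt\Lambda\,U_{t+1}(x)\le6\Lambda E$. Hence

$$D\le\Lambda r+6\Lambda E+4\eta_*\Lambda^4D,$$

and so $D\le12\Lambda(r+E)$. The claims follow from $\|\theta_t-x\|_N\le X$ and $\mu_t\le[\mu]$. ∎

### C. A Lyapunov Function Indexed by Flats

Put $M=160\sqrt N/c_0$ and define

$$R_0=0,\qquad \tau_k=M(r+R_k)\ \ (k\le d),\qquad R_{k+1}=\frac{2\tau_k}{\sqrt h\,\varrho_{k+1}}\ \ (k<d).$$

The numbers $R_k$ increase, and

$$r\le R_d\le\frac{r\,(3M/\sqrt h)^d}{\varrho_1\cdots\varrho_d}. \tag{17}$$

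Let $hI\preceq H\preceq I$ and $0\le\eta\le\eta_*$. For a flat $V$, let $V^\perp$ be its Euclidean orthogonal complement. Let $P_V$ be the projection onto $V^\perp$ that is orthogonal for $|\cdot|_H$. Define

$$\mathfrak L(x;H,\eta,S)=\max_{V\text{ a flat}}\Big\{|P_Vx|_H^2-\eta S(P_Vx)+R_{\dim V}^2\Big\}, \tag{18}$$

where $S$ is one of the forms $S_t$. Since $8\eta_*B^2\le1$, we have $\eta|S(y)|\le|y|_H^2/2$. Using the flats $\{0\}$ and $\mathbb R^d$ for the lower bound, we get

$$\max\{\tfrac12|x|_H^2,\ R_d^2\}\le\mathfrak L\le\tfrac32|x|_H^2+R_d^2. \tag{19}$$

The offsets $R_k^2$ are chosen so that the maximizing flat absorbs the features whose values are too small to dominate the rewards.

**Lemma 3:** Let $V$, of dimension $k$, attain the maximum in $\mathfrak L(x;H,\eta,S_j)$. Put $p=P_Vx$ and $E=E_j(p)$. Then

$$\|x-p\|\le2R_k+8\eta BE. \tag{20}$$

If $E\le\tau_k$, then every $\phi\in\mathcal F$ satisfies

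$$\phi^\top p=0\quad\text{or}\quad|\phi^\top p|>\tau_k. \tag{21}$$

*Proof:* Put $a=|x-p|_H$. Comparing $V$ with $\{0\}$, and using the Pythagorean identity and (14), gives

$$a^2\le R_k^2+\eta\big(S_j(x)-S_j(p)\big)\le R_k^2+4\eta BEa+\tfrac12a^2.$$

This implies (20).

If $\phi\in V$, then $\phi^\top p=0$. Suppose that $\phi\notin V$, that $|\phi^\top p|\le\tau_k$, and that $E\le\tau_k$. Put

$$V'=V+\mathbb R\phi,\qquad p'=P_{V'}x=P_{V'}p,\qquad a'=|p-p'|_H.$$

Let $\psi$ be the Euclidean projection of $\phi$ onto $V^\perp$. Then $\|\psi\|\ge\varrho_{k+1}$, and the vector $p-(\phi^\top p)\psi/\|\psi\|^2$ lies in $V'^\perp$. Since $p'$ is the point of $V'^\perp$ nearest to $p$ in the norm $|\cdot|_H$,

$$a'\le\frac{|\phi^\top p|}{\sqrt h\,\|\psi\|}\le\frac{R_{k+1}}2.$$

Also, $E$ and $R_k$ are at most $\tau_k\le R_{k+1}/2$. Comparing $V$ with $V'$, and using (14) and $4\eta B\le1$, yields

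$$\tfrac34R_{k+1}^2\le R_{k+1}^2-R_k^2\le a'^2+\eta\big(S_j(p')-S_j(p)\big)\le\tfrac32a'^2+Ea'\le\tfrac58R_{k+1}^2.$$

This is a contradiction. ∎

For $t\ge t_0$, define

$$\mathfrak L_t=\mathfrak L(x_t;H_t,\eta_t,S_t),\qquad \mathfrak L_t^+=\mathfrak L(x_t^+;H_t,\eta_t,S_{t+1}).$$

The next inequality is the central step. It contains no additive term from the rewards.

**Lemma 4:** For $t\ge t_0$, we have $\mathfrak L_t^+\le\mathfrak L_t$.

*Proof:* Write $\eta=\eta_t$, $H=H_t$, and $x=x_t^+$. Let $V$, of dimension $k$, attain the maximum in $\mathfrak L_t^+$. Put

$$p=P_Vx,\qquad E=E_{t+1}(p),\qquad \Delta=\eta P_VH\bar g_t.$$

Then $P_Vx_t=p-\Delta$ and $p^\top H^{-1}\Delta=\eta p^\top\bar g_t$. Using the same flat as a candidate in $\mathfrak L_t$ gives

$$\mathfrak L_t^+-\mathfrak L_t\le2\eta p^\top\bar g_t-|\Delta|_H^2-\eta S_{t+1}(p)+\eta S_t(p-\Delta).$$

By (12) and (14),

$$\eta\big(S_t(p-\Delta)-S_t(p)\big)-|\Delta|_H^2\le4\sqrt2\,\eta BE|\Delta|_H-\tfrac12|\Delta|_H^2\le16\eta^2B^2E^2.$$

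From now on, $u$ and $e$ are evaluated at $p$. We have $p^\top\bar g_t=N^{-1}\sum_ie_{i,t}\delta_{i,t}$, where

$$\delta_{i,t}=\gamma u_{i,t+1}-u_{i,t}+\xi_i,\qquad \xi_i=r_{i,t}+(\gamma\phi_{i,t+1}-\phi_{i,t})^\top(\theta_{i,t}-p).$$

Lemma 1 therefore gives

$$\mathfrak L_t^+-\mathfrak L_t\le\eta\big(-c_0E^2+2\|e_t\|_N\|\xi\|_N+16\eta B^2E^2\big). \tag{22}$$

We next bound $\xi$. By (20) and $8\eta B^2\le1$,

$$E_{t+1}(x)\le E+B\|x-p\|\le2E+2BR_k.$$

Lemmas 2 and 3 now yield

$$\begin{aligned}
\|\xi\|_N&\le r+2\|\theta_t-x\|_N+2\|x-p\|\\
&\le r+48\eta_*\Lambda^5(r+2E+2BR_k)+4R_k+16\eta_*BE\\
&\le5(r+R_k)+100\eta_*\Lambda^5E.
\end{aligned} \tag{23}$$

We claim that

$$\tau_k\|e_t\|_N\le8\sqrt N\,E^2. \tag{24}$$

If $E>\tau_k$, this follows from $\|e_t\|_N\le\sqrt2E$. Otherwise, (21) gives $\tau_k|u_{i,j}|\le u_{i,j}^2$ for all $i$ and $j$. Since $e_{i,t}=\sum_{j\le t}b^{t-j}u_{i,j}$,

$$\tau_k\|e_t\|_N\le\frac{\tau_k}{\sqrt N}\sum_i|e_{i,t}|\le\sqrt N\sum_{j\le t}b^{t-j}\|u_j\|_N^2\le\sqrt N\,U_t(p)^2\le8\sqrt N\,E^2.$$

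This proves (24).

Substitute (23) into (22). Using (24), $r+R_k=\tau_k/M$, and $\|e_t\|_N\le\sqrt2E$, we obtain

$$\mathfrak L_t^+-\mathfrak L_t\le\eta E^2\Big(-c_0+\frac{80\sqrt N}M+300\eta_*\Lambda^5\Big)=-\frac{c_0}5\,\eta E^2\le0.\qquad∎$$

### D. Variation of the Adaptive Learning Rates

For $t\ge t_0$, put

$$\nu_t=\|H_{t+1}-H_t\|+\max_i\|H_{i,t}-H_t\|+(\eta_t-\eta_{t+1}).$$

Note that $\nu_t\le3$.

**Lemma 5:** We have

$$\sum_{t\ge t_0}\nu_t\le1+\frac{dNG^2}{\epsilon(1-\sigma)}. \tag{25}$$

Moreover, $\mathfrak L_{t+1}\le(1+C_1\nu_t)\mathfrak L_t^+$ for $t\ge t_0$, where $C_1$ depends only on $h$ and $\Lambda$.

*Proof:* Fix a coordinate, and regard its values across the agents as a vector $w_t\in\mathbb R^N$. Since $\tilde v_{i,t}$ is nondecreasing and $w_t\le G^2$, we can write $w_{t+1}=A(w_t+f_t)$ with $f_t\ge0$. Thus

$$\bar w_{t+1}-\bar w_t=\bar f_t,\qquad \sum_t\bar f_t\le G^2,\qquad \|f_t\|\le N\bar f_t.$$

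Assumption 3 then gives $\sum_t\|w_t-\bar w_t\mathbb 1_N\|\le NG^2/(1-\sigma)$. The map $w\mapsto\sqrt{\epsilon/w}$ is $1/(2\epsilon)$-Lipschitz on $[\epsilon,\infty)$, and the differences $\eta_t-\eta_{t+1}$ for $t\ge t_0$ sum to at most one. Summing over the coordinates proves (25).

For $V\ne\mathbb R^d$, let the columns of $Y$ be a Euclidean orthonormal basis of $V^\perp$. Then

$$P_V=Y(Y^\top H^{-1}Y)^{-1}Y^\top H^{-1}.$$

On $hI\preceq H\preceq I$, this matrix is bounded and Lipschitz in $H$, with constants depending only on $h$. For $V=\mathbb R^d$, we have $P_V=0$. Hence the matrix of each quadratic form in (18) is bounded and Lipschitz in $(H,\eta)$, with constants depending only on $h$ and $\Lambda$.

By (11), (12), and (15), the norm $\|x_{t+1}-x_t^+\|$ is at most such a constant times $\nu_t(r+\|x_t^+\|)$. Both $\mathfrak L_t^+$ and $\mathfrak L_{t+1}$ use the form $S_{t+1}$. Each candidate in (18) therefore changes by at most such a constant times $\nu_t(r+\|x_t^+\|)^2$. Finally, $(r+\|x_t^+\|)^2\le6\mathfrak L_t^+$ by (17) and (19). ∎

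### E. Proofs of Theorems 1 and 2

*Proof of Theorem 1:* By Lemmas 4 and 5, for $t\ge t_0$,

$$\mathfrak L_t^+\le\mathfrak L_t\le\exp\Big(C_1+\frac{C_1dNG^2}{\epsilon(1-\sigma)}\Big)\mathfrak L_{t_0}.$$

By (19), $\mathfrak L_{t_0}\le3\|x_{t_0}\|^2/(2h)+R_d^2$. Lemma 2 and $24\eta_*\Lambda^5B\le1$ give

$$\|\theta_{i,t}\|\le\|x_t^+\|+\sqrt N\,(r+\|x_t^+\|)\le5\sqrt{N\mathfrak L_t^+}.$$

Together with (17), these bounds show that

$$\|\theta_{i,t}\|\le C^d\Big(\|x_{t_0}\|+\frac r{\varrho_1\cdots\varrho_d}\Big),\qquad t\ge t_0.$$

In case (i), we have $x_0=\theta_c$ and $r=r_{\max}$, which proves (7).

In case (ii), we control the first $t_0$ steps by

$$\|\delta_j\|_N\le r_{\max}+2\|\theta_j\|_N,\quad \|m_j\|_N\le\|m_{j-1}\|_N+\Lambda\|\delta_j\|_N,\quad \|\theta_{j+1}\|_N\le\|\theta_j\|_N+\eta_0\|m_j\|_N.$$

They bound $r$, $\|x_{t_0}\|$, and $\max_{j\le t_0}\|\theta_j\|_N$ by a multiple of $\|\theta_c\|+r_{\max}$. The multiple depends only on $t_0$, $\eta_0$, $\gamma$, and $q$. Since $\varrho_k\le1$ and we may take $C\ge\sqrt N$, part (ii) follows. ∎

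*Proof of Theorem 2:* Let $\eta=\alpha/\sqrt\epsilon$, and let $\mathcal H_t$ be the $\sigma$-field generated by $s_0,\dots,s_t$. All constants in this proof, including those in $O(\cdot)$, are deterministic and independent of $\eta$ and $t$. The value of $K$ may change from line to line.

By Theorem 1(i), the vectors $\theta_{i,t}$, $g_{i,t}$, and $m_{i,t}$ are $O(1)$. Hence (10) and (16) give $\theta_{i,t}-x_t=O(\eta)$. The agents share a trace $z_t$. Put

$$f_t(x)=z_t\big(\bar r_t+(\gamma\phi(s_{t+1})-\phi(s_t))^\top x\big).$$

Equations (10) and (11) give

$$x_{t+1}=x_t+\eta H_tf_t(x_t)+O(\eta^2+\eta\nu_t).$$

We remove the Markovian bias by the standard Poisson-equation correction. Define

$$F_t(x)=\sum_{j\ge t}\big(\mathbb E[f_j(x)\mid\mathcal H_t]-\bar Q(x-\theta^*)\big).$$

The chain mixes at some geometric rate $\varkappa<1$. Expand the trace in $f_j$ and compare with (1). A term with lag $l\le j-t$ has coefficient error $O(b^l\varkappa^{j-t-l})$, and a term with a longer lag has coefficient error $O(b^l)$. These errors are summable over $j$ and $l$. Thus $F_t$ is affine, with uniformly bounded $\mathcal H_t$-measurable coefficients.

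Both $x_t$ and $H_t$ are $\mathcal H_t$-measurable. The vector

$$\zeta_t=f_t(x_t)-\bar Q(x_t-\theta^*)+F_{t+1}(x_t)-F_t(x_t)$$

is $O(1)$ and satisfies $\mathbb E[\zeta_t\mid\mathcal H_t]=0$. The corrected error $y_t=x_t-\theta^*+\eta H_tF_t(x_t)$ is also $O(1)$, and

$$y_{t+1}=y_t+\eta H_t(\bar Qy_t+\zeta_t)+O(\eta^2+\eta\nu_t).$$

Expand the square, using (2) and $2\eta\nu_t a\le\nu_ta^2+3\eta^2$ for the cross term involving $\nu_t$. For some $c\in(0,1]$, we get

$$|y_{t+1}|_{H_{t+1}}^2\le(1+K\nu_t)\Big[(1-2c\eta)|y_t|_{H_t}^2+2\eta y_t^\top\zeta_t+K\eta^2\Big].$$

The product $\Pi_t=\prod_{j<t}(1+K\nu_j)$ is $\mathcal H_t$-measurable, and it is $O(1)$ by (25). Thus $Z_t=|y_t|_{H_t}^2/\Pi_t$ satisfies

$$Z_{t+1}\le(1-2c\eta)Z_t+\eta\chi_t+K\eta^2,$$

where $\chi_t=2y_t^\top\zeta_t/\Pi_t$ has zero conditional mean and $\chi_t^2\le KZ_t$. By Hoeffding's lemma, for $0<a\le a_0:=2c/K$,

$$\mathbb E\big[e^{aZ_{t+1}/\eta}\mid\mathcal H_t\big]\le\exp\big(a(1-c\eta)Z_t/\eta+Ka\eta\big).$$

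Applying this backward in time with $a=a_0,\ a_0(1-c\eta),\ a_0(1-c\eta)^2,\dots$ gives

$$\mathbb E\,e^{a_0Z_t/\eta}\le\exp\big(a_0e^{-c\eta t}Z_0/\eta+Ka_0/c\big).$$

By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$Z_t\le e^{-c\eta t}Z_0+\eta\,(K/c+\ell/a_0).$$

Since $Z_0=O(1)$ and $\|\theta_{i,t}-\theta^*\|^2=O(Z_t+\eta^2)$, this proves (8). ∎

## VII. Lower-Bound Examples

### A. Sharpness of the Radius

*Proof of Theorem 3:* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Take a state $o$ with feature $0$, a state $\star$ with feature $\mathbf e_1/2$, and one further state for each of the features

$$\mathbf e_1/2,\qquad (\mathbf e_1-\mathbf e_j)/2,\qquad (\mathbf e_1-\varrho\,\mathbf e_j)/2\qquad(2\le j\le d).$$

All transition probabilities equal $1/(2d+1)$. On leaving $s$, every agent receives $\mathcal R(s)$, where $\mathcal R(\star)=1$ and $\mathcal R(s)=0$ otherwise. All agents then hold the same weight.

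*1) Parameters of the instance.* Clearly $\varrho_1=1/2$. For a flat $V$, the space $V^\perp$ is defined by equations of the forms $y_1=0$, $y_1=y_j$, and $y_1=\varrho y_j$.

If these equations force $y_1=0$, then $V^\perp$ is spanned by the vectors $\mathbf e_j$, $j\ge2$, whose coordinates appear in no equation. Otherwise, it is spanned by those vectors and one more vector, which can be chosen with $y_1=\varrho$ and all $y_j\in\{\varrho,1\}$.

Each spanning vector has norm at most $\sqrt d$. Its inner product with a feature is either zero or at least $\varrho/4$ in absolute value. A feature outside $V$ has a nonzero inner product with some spanning vector. Hence $\varrho_k\ge\varrho/(4\sqrt d)$.

Next,

$$\|y\|^2\le2d\Big(y_1^2+\sum_{j\ge2}(y_1-y_j)^2\Big)\le8d(2d+1)\,y^\top\Sigma y.$$

This gives the bound on $\Sigma$, and (3) gives the bound on $\theta^*$.

*2) Trajectories that approximate projections.* By Theorem 1, the weight, the trace, and the momentum are bounded uniformly over all pasts. A transition $o\to o$ has zero TD error, so a long stay at $o$ makes the trace and the momentum arbitrarily small.

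Consider one visit to $s\ne o$ between two long stays at $o$. The transition $o\to s$ has a negligible effect, because its trace is small. The effect of $s\to o$ is released by the momentum during the second stay. As the stays become long, the total effect converges, uniformly over the past, to

$$\theta\mapsto\theta+\eta\,\phi(s)\big(\mathcal R(s)-\phi(s)^\top\theta\big),\qquad \eta=\alpha/\sqrt\epsilon.$$

Since $0<\eta\|\phi(s)\|^2<1$, the powers of this map converge to the Euclidean projection onto the hyperplane $\phi(s)^\top\theta=\mathcal R(s)$. The available hyperplanes are

$$y_1=2,\qquad y_1=0,\qquad y_1=y_j,\qquad y_1=\varrho y_j.$$

Thus, after an initial stay at $o$, any finite composition of these projections can be approximated arbitrarily well by a fixed finite word of states.

*3) Amplification.* All these projections preserve the nonnegative orthant. We construct compositions $T_j$ that change only the first $j$ coordinates and send every nonnegative vector to one with

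$$y_1\ge L_j:=2(4\varrho)^{-(j-1)}.$$

Let $T_1$ be the projection onto $y_1=2$. Given $T_{j-1}$, apply it and then project onto $y_1=\varrho y_j$. This replaces $y_j$ by a number that is at least

$$\frac{y_j+\varrho L_{j-1}}{1+\varrho^2}.$$

The fixed point of this contraction is $L_{j-1}/\varrho$. After a fixed number of repetitions, we therefore have $y_j\ge L_{j-1}/(2\varrho)$. Projecting onto $y_1=y_j$ then gives $y_1\ge L_{j-1}/(4\varrho)=L_j$. This defines $T_j$.

The hyperplanes $y_1=0$ and $y_1=y_j$, $2\le j\le d$, intersect only at the origin. The product of their projections thus has norm less than one, and repeating it brings every weight in the ball (7) arbitrarily close to zero. Follow these repetitions by the nonexpansive map $T_d$.

By step 2, there is then a finite word of states after which $\|\theta_{i,t}\|\ge L_d/2$, whatever the past was. The states $s_1,s_2,\dots$ are independent and uniform, so this word occurs infinitely often almost surely. This proves (9). ∎

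### B. Independent Transitions

The classical expanding transition [28, Sec. 11.2] shows that consecutive transitions are essential. Take two states with scalar features $\gamma/2$ and $1$, uniform transition probabilities, and reward $1$. Run ordinary TD(0) from $\theta_0=0$ with any $0<\alpha\le1$, but draw each pair $(s,s')$ independently from its stationary distribution.

The weight stays nonnegative. The pair $(1,2)$ acts by

$$\theta\mapsto(1+\alpha\gamma^2/4)\,\theta+\alpha\gamma/2.$$

Hence, for $t\ge n\ge1$,

$$\Pr\Big(\theta_t\ge\tfrac{\alpha\gamma}2\,(1+\alpha\gamma^2/4)^{n-1}\Big)\ge4^{-n}.$$

Arbitrarily long runs of this pair occur almost surely, so $\sup_t\theta_t=\infty$ almost surely. The displayed bound also rules out (8). The same problem, sampled along one trajectory with $\alpha\le\alpha_*$, satisfies Theorems 1 and 2.

## VIII. Conclusion

With finitely many features, bounded rewards, and nonincreasing learning rates that fall below an explicit threshold, online TD(λ) is bounded on every trajectory. The property survives consensus, momentum, and capped AMSGrad scaling. It gives nondivergence of linear Sarsa(λ) and, under the Markovian model, sub-Gaussian errors without projection. The exponent in the radius is optimal.

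The threshold and the constant $C$ are conservative. The proof uses the cap on the second moments and does not cover uncapped AMSGrad. The result for Sarsa(λ) concerns the size of its weights and does not address the quality of the policies that it finds.
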